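# Alternating the minimized objective: sharp bounds for outer approximations of the efficient set by regions of δ-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-like method of Fernández and Tóth covers the efficient set of a biobjective problem with the regions of δ-optimality of finitely many constraint problems. We determine how many regions are needed in the worst case for any fixed number $p$ of continuous objectives, scaled to $[0,1]$, on a compact set. Each constraint problem minimizes one objective under strict bounds on the others, and its region may exceed those bounds by $\mu$, where $0\le\mu\le\delta\le 1/4$. For $p\ge3$ and $\mu>0$, the answer has order $\delta^{-1}\mu^{-(p-2)}$ if the same objective is always minimized, and $\delta^{-2}\mu^{-(p-3)}$ if the objective may vary. For $\mu=0$ and a varying objective, $O(\delta^{-2})$ regions always suffice with three objectives, whereas with four there may be no finite cover. We also obtain the exact order when several objectives are minimized jointly, and give a method that attains it for varying objectives. With three objectives and $\mu>0$, deterministic methods that see optimal values and solutions, but not the regions, need a further factor of order $\log(2\delta/\mu)$.

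**Keywords:** Nonlinear multiobjective optimization, Efficient set, Outer approximation, Constraint method, Majority tournament, Neighborly polytope

## 1. Introduction

The efficient set of a nonlinear multiobjective problem is usually infinite and can seldom be described exactly. A useful substitute is a superset whose points are all nearly efficient, since no efficient decision is then lost. We study such supersets for the problem

$$\min\ \{f_1(x),\dots,f_p(x)\}\qquad\text{s.t. } x\in S, \tag{1}$$

where $p\ge2$, $S\subseteq\mathbb R^n$ is nonempty and compact, and $f:S\to[0,1]^p$ is continuous. We put $Z=f(S)$. Inequalities between vectors are componentwise, so $z<u$ means $z_i<u_i$ for every $i$.

*Definition 1.* A point $x\in S$ is *efficient* if no $z\in Z$ satisfies $z\le f(x)$ and $z\ne f(x)$. Its image is then called *nondominated*. The point is *weakly efficient* if no $z\in Z$ satisfies $z<f(x)$.

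For $p=2$, Fernández and Tóth [8] combined the constraint method [11] with Plastria's procedure for computing all the δ-optimal points of a single objective problem [16]. They minimize $f_1$ under a sequence of bounds on $f_2$, reading each bound off the previous region of δ-optimality. For objectives in a fixed positive range, $O(1/\delta)$ regions cover the efficient set. They note that either objective could be the minimized one, and make this choice once for the whole run. The case $p>2$ is left for future work.

We ask what is gained by making the choice again for every constraint problem. To measure the gain, we allow a region to exceed the bounds of its problem by a feasibility tolerance $\mu\le\delta$, as the implementation in [8] also does. Table I gives the answer.

Table I. Order of the number of regions needed in the worst case, for $0\le\mu\le\delta\le1/4$ and $\delta>0$. If $\mu=0$, an entry involving $\mu$ means that some problem has no finite cover.

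| | $f_1$ is always minimized | any objective may be minimized |
|---|---|---|
| $p=2$ | $\delta^{-1}$ | $\delta^{-1}$ |
| $p=3$ | $\delta^{-1}\mu^{-1}$ | $\delta^{-2}$ |
| $p\ge4$ | $\delta^{-1}\mu^{-(p-2)}$ | $\delta^{-2}\mu^{-(p-3)}$ |

The table is a case of a more general law. Suppose that each constraint problem minimizes up to $k<p$ objectives jointly. Then the order is

$$\Phi_s=\delta^{-s}\mu^{-(p-1-s)},$$

with $s=k$ if these objectives are always the same $k$, and $s=\min\{2k,p-1\}$ if they may vary. In other words, alternation makes each minimized objective count twice. We read $\mu^0$ as $1$, and $\Phi_s$ as $+\infty$ if $\mu=0$ and $s<p-1$.

Earlier counts of subproblems concern other goals. Dächert and Klamroth [5] enumerate the nondominated points of a discrete three-objective problem with a number of scalarizations linear in the number of those points. Enclosure methods [6, 7] surround the nondominated set with boxes and use one tolerance for all the objectives.

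The closest work is on approximate Pareto sets [14]. These are sets of feasible points that nearly dominate all the others, so they are not supersets of the efficient set. Herzel et al. [12] make the approximation exact in one fixed objective. Bazgan et al. [3] let the exact objectives vary, and prove that sets of polynomial size always exist if and only if at most $\lceil p/2\rceil$ objectives have to be exact. We take from them the idea of applying a theorem on majority tournaments [2] in each cell of a grid, and our threshold $p\le2k+1$ for finite covers is the counterpart of theirs. What we add is the exact order beyond the threshold, a method that finds the cover by solving constraint problems, and a proof that optimal values cannot replace the regions. The exact order is obtained for their sets too (Corollary 1).

Section 2 collects the tools. The method is given in Section 3 and the matching lower bounds in Section 4. Section 5 deals with methods that use only optimal values, and Section 6 concludes.

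## 2. Preliminaries

We write $[p]=\{1,\dots,p\}$. The indicator vector of $J\subseteq[p]$ is $e_J$, with $e_i=e_{\{i\}}$ and $e=e_{[p]}$. Throughout, $0\le\mu\le\delta\le1/4$ and $\delta>0$. Unless stated otherwise, $1\le k\le p-1$ and implied constants depend only on $p$.

### 2.1. CONSTRAINT PROBLEMS AND THEIR REGIONS

For a nonempty proper subset $J$ of $[p]$ and $b\in\mathbb R^p$, the *constraint problem* $(J,b)$ has optimal value

$$t(J,b)=\inf\Big\{\max_{j\in J}\,(f_j(x)-b_j)\ :\ x\in S,\ f_i(x)<b_i\ \ (i\notin J)\Big\},$$

with $\inf\emptyset=+\infty$. For $J=\{j\}$ it minimizes $f_j$ under bounds on the other objectives. In general it is a scalarization of Pascoletti–Serafini type [15].

*Definition 2.* The *region* of $(J,b)$ is

$$R(J,b)=\{x\in S:\ f_j(x)\le b_j+t(J,b)+\delta\ \ (j\in J),\quad f_i(x)\le b_i+\mu\ \ (i\notin J)\}.$$

A *cover* is a family of regions whose union contains the efficient set. We denote by $N_k$ the supremum, over all problems (1), of the smallest size of a cover whose regions have $|J|\le k$. The number $N_k^{\rm fix}$ is defined in the same way with $J=[k]$ only.

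Put $\tau_J=\delta e_J+\mu e_{[p]\setminus J}$ and

$$D=\{u\in\mathbb R^p:\ \text{no } z\in Z\text{ satisfies } z<u\}.$$

The set $D$ is closed, and $v\le u\in D$ implies $v\in D$. A feasible $x$ is weakly efficient exactly when $f(x)\in D$.

*Lemma 1.* For every constraint problem $(J,b)$:

1. $b+te_J\in D$ if and only if $t\le t(J,b)$;
2. there is $u\in D$ with $R(J,b)=\{x\in S: f(x)\le u+\tau_J\}$;
3. if $b\in D$, then $R(J,b)\supseteq\{x\in S:f(x)\le b+\tau_J\}$.

*Proof.* The inequality $f(x)<b+te_J$ says that $x$ is feasible for $(J,b)$ with value less than $t$. This gives the first claim, and the third follows by taking $t=0$. For the second, take $u=b+te_J$, with $t=t(J,b)$ if this value is finite and $t$ large otherwise. ∎

In particular, every point of a region is nearly efficient: no feasible point improves all the objectives in $J$ by more than $\delta$ and all the others by more than $\mu$.

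*Remark 1.* The strict bounds keep a sweep from stalling at a jump of the nondominated set, a task performed in [8] by a second type of constraint problem. With weak bounds the regions can only shrink, so the lower bounds of Section 4 still hold. Conversely, $R(J,b)$ with tolerance $\mu/2>0$ is contained in the weak-bound region with tolerance $\mu$ and bounds $b_i-\mu/2$ for $i\notin J$. Hence for $\mu>0$ both conventions give the same orders for $N_k$ and $N_k^{\rm fix}$. For $|J|=1$, the relative tolerance of [8] becomes an absolute one after taking logarithms of positive objectives.

### 2.2. DOMINATION BY A MAJORITY OF COORDINATES

Alon et al. [2] proved the following. For every $r$ there is a number $F(r)$ such that, given $2r-1$ linear orders on a finite set $A$, some $B\subseteq A$ with $|B|\le F(r)$ has this property: every element of $A\setminus B$ is below one and the same element of $B$ in at least $r$ of the orders. One has $F(1)=1$, $F(2)=3$ and $F(r)=O(r\log r)$, and this order is tight [1].

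*Lemma 2.* Let $q\ge2r-1$ and let $A\subseteq\mathbb R^q$ be nonempty and compact. There is $B\subseteq A$ with $|B|\le F(r)$ such that every $v\in A$ has some $w\in B$ with $v_i\le w_i$ for at least $r$ indices $i$.

*Proof.* For finite $A$, order by each of the first $2r-1$ coordinates, break ties arbitrarily and apply [2]. In general, take finite sets $A_1\subseteq A_2\subseteq\cdots$ whose union is dense in $A$. List the corresponding sets $B_m$ as $F(r)$-tuples, and let $B$ be the limit of a convergent subsequence. The required relation between $v$ and $w$ is closed. Hence $B$ works for every point of the union, and then for every point of $A$. ∎

## 3. The alternating constraint-like method

As in [8], solving a constraint problem provides its optimal value and its region, including the image of the region under $f$. Later problems may be chosen using this information.

### 3.1. THE METHOD

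Let $2\le q\le p$ and $Q=[q]$, and assume $\mu>0$ if $q<p$. We use a grid with steps $\sigma=\delta e_Q+\mu e_{[p]\setminus Q}$, namely

$$G=\{a\in[0,1]^p:\ a_i\in\sigma_i\mathbb Z\text{ for all }i\}.$$

A point $a\in G$ is called *active* if $a\in D$ and $a+\sigma\notin D$. The next lemma is the diagonal count of [14], with unequal steps.

*Lemma 3.* For every weakly efficient $x$ there is an active $a$ with $a\le f(x)<a+\sigma$. There are at most $p\,2^{p-1}\Phi_{q-1}$ active points.

*Proof.* Round $f(x)$ down to $a\in G$. Then $a\in D$ because $f(x)\in D$, and $a+\sigma\notin D$ because $f(x)<a+\sigma$.

Each diagonal $a+\mathbb Z\sigma$ contains at most one active point. If a diagonal meets $G$, it contains a point of $G$ with a zero coordinate. The number of points of $G$ with $a_i=0$ is at most

$$\prod_{l\ne i}\frac2{\sigma_l}\le \frac{2^{p-1}\delta}{\prod_l\sigma_l}=2^{p-1}\Phi_{q-1}.\qquad∎$$

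For the method we take

$$q=\min\{p,2k+1\},\qquad r=\lceil q/2\rceil,\qquad \mathcal I=\{I\subseteq Q:|I|=r\}.$$

Given an active point $a$ and a point $w$ of the cube $a\le w\le a+\delta e_Q$, let $\pi_I(w)$ agree with $w$ on $I$ and with $a$ elsewhere. The idea is to learn $D$ on the lower faces of this cube, and then to choose a bounded number of problems by means of Lemma 2.

**Alternating constraint-like method (ACLM)**

1. Solve $(\{1\},b)$ for all $b$ with $b_1=0$ and $b_i\in\sigma_i\{0,1,\dots,\lfloor1/\sigma_i\rfloor+1\}$ for $i\ge2$. Determine the active points from the optimal values.
2. For each active point $a$:
   - a) For each $i\in Q$, solve $(\{i\},a)$ and put $h_i=\min\{\delta,t(\{i\},a)\}$.
   - b) For each $I\in\mathcal I$, let $i=\min I$ and $a^I=a+h_ie_i$. If $r\ge2$, obtain $Z_I=f\big(R(I\setminus\{i\},a^I)\big)$. If $r=1$, put $Z_I=\emptyset$. Let $D_I$ be the set of points $w$ with $a\le w\le a^I+\delta e_{I\setminus\{i\}}$ for which no $z\in Z_I$ satisfies $z<w$.
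   - c) Let $A$ be the set of points $w$ with $a\le w\le a+\delta e_Q$ and $\pi_I(w)\in D_I$ for all $I\in\mathcal I$. Choose $B\subseteq A$ by applying Lemma 2 to the coordinates in $Q$.
   - d) Obtain $R(Q\setminus I,\pi_I(w))$ for all $w\in B$ and $I\in\mathcal I$.
3. Return the regions obtained in step 2d.

*Theorem 1.* Let $s=\min\{2k,p-1\}$, and assume $\mu>0$ if $s<p-1$. ACLM solves $O(\Phi_s)$ constraint problems, all with $|J|\le k$, and the regions it returns contain every weakly efficient point of (1).

*Proof.* We have $s=q-1$. Step 1 solves at most $3^{p-1}\Phi_s$ problems. By Lemma 1, their values decide whether $a$ and $a+\sigma$ belong to $D$ for every $a\in G$. Step 2 solves at most $q+(1+F(r))\binom qr$ problems per active point, so Lemma 3 gives the count. The sets $J$ used have size $1$, $r-1$ or $\lfloor q/2\rfloor$, and none of these exceeds $k$.

Fix an active $a$. Lemma 1 gives $h_i\ge0$ and $a^I\in D$. We claim that

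$$D_I=\{w\in D:\ a\le w\le a+\delta e_I\}. \tag{2}$$

Let $i=\min I$. If $w$ belongs to the right-hand side, then $a+(w_i-a_i)e_i\in D$. Hence $w_i-a_i\le h_i$, and so $w\in D_I$. Conversely, let $w\in D_I$. If $r=1$, then $w\le a^I\in D$. If $r\ge2$, any $z\in Z$ with $z<w$ would satisfy $z\le a^I+\tau_{I\setminus\{i\}}$ and would belong to $Z_I$ by Lemma 1. So there is no such $z$, and $w\in D$. This proves (2). In particular $A$ is compact and contains $a$, so step 2c is well defined.

Now let $x$ be weakly efficient, put $y=f(x)$, and take an active $a$ with $a\le y<a+\sigma$. Let $v$ agree with $y$ on $Q$ and with $a$ elsewhere. Since $\pi_I(v)\le y\in D$ for every $I$, equation (2) gives $v\in A$. Therefore some $w\in B$ and $I\in\mathcal I$ satisfy $y_i\le w_i$ for all $i\in I$. We also have $y_l\le a_l+\delta$ for $l\in Q\setminus I$, and $y_l\le a_l+\mu$ for $l\notin Q$. Together these inequalities give

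$$y\le\pi_I(w)+\tau_{Q\setminus I}.$$

As $\pi_I(w)\in D$, Lemma 1 shows that $x\in R(Q\setminus I,\pi_I(w))$. ∎

For $p=3$ and $k=1$ the method works with $\mu=0$. In each active cube it obtains three regions, which reveal the biobjective trade-off curves on the three lower faces. It then chooses at most three points from these curves' common lifting $A$, and minimizes each objective once at each of them.

### 3.2. USING A SINGLE SET OF MINIMIZED OBJECTIVES

*Theorem 2.* If $\mu>0$ or $p=k+1$, then $N_k^{\rm fix}=O(\Phi_k)$.

*Proof.* Use the grid with $q=k+1$. For each active $a$, put $h=\min\{\delta,t(\{q\},a)\}$ and take the region $R([k],a+he_q)$. If $x$ is weakly efficient and $a\le f(x)<a+\sigma$, then $f_q(x)-a_q\le h$, as in the proof of (2). Thus $f(x)\le a+he_q+\tau_{[k]}$. Since $a+he_q\in D$, the point $x$ lies in the region. Lemma 3 gives the count. ∎

### 3.3. ADDITIONAL REMARKS

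*Remark 2.* Our bounds count constraint problems. They do not include the work of computing a region, or of selecting $B$ from sets that are already known.

*Remark 3.* For convex problems, alternation removes the need for $\mu$ with any number of objectives. Suppose that $Z+\mathbb R^p_+$ is convex and $\mu=0$. Then the $O(\delta^{-(p-1)})$ regions $R(\{j\},b)$ with $j\in[p]$, $b_j=0$ and $b_i\in(\delta/p)\{0,\dots,\lceil p/\delta\rceil\}$ for $i\neq j$ form a cover.

Indeed, let $y=f(x)\in D$. By separation there is $\nu\ge0$ with $\sum_i\nu_i=1$ and $\nu\cdot z\ge\nu\cdot y$ for all $z\in Z$. Every $u$ with $\nu\cdot u\le\nu\cdot y$ then belongs to $D$. Choose $j$ with $\nu_j\ge1/p$, and let $b_i$ be $y_i$ rounded up to a multiple of $\delta/p$ for $i\ne j$. The point $u=b+(y_j-\delta)e_j$ satisfies $\nu\cdot u\le\nu\cdot y+\delta/p-\delta\nu_j\le\nu\cdot y$. Hence $t(\{j\},b)\ge y_j-\delta$, and $x\in R(\{j\},b)$.

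## 4. Lower bounds

The bounds in this section apply to all covers, even those chosen with full knowledge of the problem. A problem is specified by its image $Z$, taking $S=Z$ and $f$ the identity.

### 4.1. THE EXACT ORDER

*Lemma 4.* Let $\mathcal J$ be a nonempty family of nonempty proper subsets of $[p]$. Let $T\subseteq[2\delta,1]^p$ be a nonempty finite set such that

$$y'\not\le y+\tau_J\qquad\text{for all distinct }y,y'\in T\text{ and all }J\in\mathcal J. \tag{3}$$

Then there is a problem (1) for which every cover by regions with $J\in\mathcal J$ has at least $|T|$ members.

*Proof.* By finiteness there is $\eta\in(0,\delta]$ such that (3) remains true with $\tau_J+\eta e$ in place of $\tau_J$. Writing $\vee$ for the componentwise maximum, put

$$Z=T\cup\{(y\vee y')-\tau_J-\eta e:\ y,y'\in T,\ y\ne y',\ J\in\mathcal J\}\subseteq[0,1]^p.$$

No point of $T$ dominates another, by (3). If $(y\vee y')-\tau_J-\eta e\le y''\in T$, then both $y$ and $y'$ are at most $y''+\tau_J+\eta e$. This forces $y=y''=y'$, a contradiction. Hence all the points of $T$ are nondominated.

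Suppose that a region with $J\in\mathcal J$ contains distinct $y,y'\in T$. By Lemma 1 there is $u\in D$ with $y\vee y'\le u+\tau_J$. Then the point $(y\vee y')-\tau_J-\eta e$ of $Z$ is strictly below $u$, which is impossible. ∎

The feasible set can be made connected. Take $S=[0,1]$ and let $f$ travel linearly from $e$ to each point of $Z$ and back. This changes neither $D$ nor the nondominated set.

The next lemma is responsible for the factor two in $s=2k$. Its proof is the classical argument that cyclic polytopes are neighborly [9]. In coding terms, $W$ detects asymmetric errors affecting up to $k$ symbols (see [13]).

*Lemma 5.* Let $k\ge0$, $p\ge2k+1$ and $M\ge0$ be integers. There is a set $W\subseteq\{0,\dots,M\}^p$ with $|W|=\Omega\big((M+1)^{p-2k-1}\big)$ such that $w'-w$ has at least $k+1$ positive entries whenever $w,w'\in W$ are distinct.

*Proof.* On $\{0,\dots,M\}^p$, the moment $\sum_i i^mw_i$ takes at most $p^{m+1}(M+1)$ values. By the pigeonhole principle, there is a set $W$ of the stated size on which the moments of orders $m=0,\dots,2k$ are all constant.

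Let $v=w'-w\ne0$ with $w,w'\in W$. Then $\sum_iv_ig(i)=0$ for every polynomial $g$ of degree at most $2k$. In particular $\sum_iv_i=0$, so $J=\{i:v_i>0\}$ is nonempty. Suppose $|J|\le k$, and take $g(\xi)=\prod_{j\in J}(\xi-j)^2$. The terms $v_ig(i)$ vanish on $J$ and are nonpositive elsewhere, so all of them vanish. Hence $v_i=0$ outside $J$, which contradicts $\sum_iv_i=0$. ∎

We shall place copies of $W$ at many mutually incomparable positions. Let $L=\lfloor1/(4\delta)\rfloor$, and let $\Lambda$ be a largest subset of $4\delta\{0,\dots,L-1\}^p$ on which the sum of the coordinates is constant. Then

$$|\Lambda|\ge L^{p-1}/p=\Omega(\delta^{-(p-1)}),$$

each cube $c+[0,3\delta]^p$ with $c\in\Lambda$ lies in $[0,1]^p$, and

$$\text{for distinct }c,c'\in\Lambda\text{ there is an index }i\text{ with }c'_i\ge c_i+4\delta. \tag{4}$$

*Theorem 3.* Whenever the right-hand side is finite,

$$N_k=\Theta\big(\Phi_{\min\{2k,p-1\}}\big)\qquad\text{and}\qquad N_k^{\rm fix}=\Theta(\Phi_k).$$

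*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, let $s$ be the index of $\Phi$ in the statement and $\mathcal J$ the corresponding family of sets $J$.

If $s=p-1$, take $W=\{0\}$. Otherwise $\mu>0$, and we put $M=\lfloor\delta/(2\mu)\rfloor$, so that $M+1\ge\delta/(2\mu)$. For $N_k$, take $W$ from Lemma 5. For $N_k^{\rm fix}$, take a largest subset of $\{0\}^k\times\{0,\dots,M\}^{p-k}$ with constant coordinate sum, which has at least $(M+1)^{p-k-1}/p$ elements. In every case, for distinct $w,w'\in W$ and $J\in\mathcal J$ there is $i\notin J$ with $w'_i\ge w_i+1$.

Put

$$T=\{c+2\delta e+2\mu w:\ c\in\Lambda,\ w\in W\}.$$

The points built from $c$ lie in $c+[2\delta,3\delta]^p$. Let $y,y'\in T$ be distinct and $J\in\mathcal J$. If they come from different points of $\Lambda$, then (4) gives an index $i$ with $y'_i-y_i\ge3\delta$. If they come from the same point, then $y'_i-y_i\ge2\mu>\mu$ for some $i\notin J$. Thus (3) holds, and Lemma 4 gives a problem that needs

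$$|T|=|\Lambda|\,|W|=\Omega\big(\delta^{-(p-1)}(\delta/\mu)^{p-1-s}\big)=\Omega(\Phi_s)$$

regions, where the factor $(\delta/\mu)^{p-1-s}$ is $1$ if $s=p-1$. ∎

### 4.2. PROBLEMS WITH NO FINITE COVER

*Theorem 4.* Let $\mu=0$. If $p\ge2k+2$, there is a problem whose image is a union of $k+2$ segments and which has no finite cover with $|J|\le k$, for any $\delta\le1/4$. If $p\ge k+2$, there is a problem whose image is a union of two segments and which has no finite cover with $J=[k]$, for any $\delta\le1/4$.

*Proof.* Choose disjoint pairs of indices $\{i_l,j_l\}$, $l=1,\dots,m$, such that every permitted $J$ misses at least one pair. In the first case any $m=k+1$ disjoint pairs will do. In the second, take the single pair $\{k+1,k+2\}$. Let $Z$ consist of the points

$$y(\theta)=\tfrac12e+\theta\sum_{l=1}^m(e_{i_l}-2e_{j_l}),\qquad 0\le\theta\le\tfrac1{16},$$

$$z^l(\xi)=(\tfrac12+\xi)\,e_{i_l}+(\tfrac12-\xi)\,e_{j_l},\qquad 0\le\xi\le\tfrac14,\quad l=1,\dots,m.$$

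Distinct points $y(\theta)$ are incomparable, and $z^l(\xi)\le y(\theta)$ would require $2\theta\le\xi\le\theta$. So $y(\theta)$ is nondominated for every $\theta>0$.

Suppose that a region contains $y(\theta)$ and $y(\theta')$ with $\theta'>2\theta$. Let $u\in D$ be as in Lemma 1, and let $\{i_l,j_l\}$ be a pair missed by $J$. Then $u_{i_l}\ge\frac12+\theta'$ and $u_{j_l}\ge\frac12-2\theta$, and every other entry of $u$ is at least $\frac38-\delta>0$. For $2\theta<\xi<\theta'$ we get $z^l(\xi)<u$, a contradiction. Hence no region contains two of the infinitely many points $y(3^{-t}/16)$, $t=0,1,2,\dots$ ∎

Theorems 3 and 4 with $k=1$ give all the entries of Table I.

### 4.3. PARTIALLY EXACT PARETO SETS

Following [3], a subset $P$ of a set $Z$ of positive vectors is a *quasi-$\ell$-exact $(1+\varepsilon)$-approximation* if every $z\in Z$ has some $z'\in P$ with $z'\le(1+\varepsilon)z$ and $z'_i\le z_i$ for at least $\ell$ indices. For $\ell>\lceil p/2\rceil$, the lower bound in [3] repeats the objectives of a biobjective instance. With values in $\{1,\dots,M\}$, that construction forces at most $M$ points. The true order is as follows.

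*Corollary 1.* Fix $p$, $\varepsilon>0$ and $\lceil p/2\rceil<\ell\le p$. Over all $Z\subseteq\{1,\dots,M\}^p$, the worst-case size of a smallest quasi-$\ell$-exact $(1+\varepsilon)$-approximation is $\Theta(M^{2\ell-p-1})$, with constants depending on $p$ and $\varepsilon$.

*Proof.* Put $k=p-\ell$ and $d=p-2k-1=2\ell-p-1\ge1$. Apply Lemma 5 with $M-1$ in place of $M$, and let $Z=W+e$. No point of $Z$ is at most another one in $\ell$ coordinates, so all its $\Omega(M^d)$ points are needed.

For the upper bound, assign to each $z\in Z$ a set $H$ of $d$ indices carrying its smallest entries. Group the points according to $H$, the entries $z_i$ for $i\in H$, and the numbers $\lfloor\log_{1+\varepsilon}z_i\rfloor$ for $i\notin H$. In each group, apply Lemma 2 to the negatives of the $2k+1$ coordinates outside $H$. This gives at most $F(k+1)$ points that approximate the whole group, exactly in $d+k+1=\ell$ coordinates. Counting by the largest entry $m$ on $H$, the number of groups is at most

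$$\binom pd\sum_{m=1}^M d\,m^{d-1}\Big(2+\log_{1+\varepsilon}\frac Mm\Big)^{2k+1}.$$

This is $O(M^d)$, because $m^{d-1}\le M^{d-1}$ and every power of $\log(1/\xi)$ is integrable on $(0,1)$. ∎

## 5. Using only optimal values

ACLM, like the method of [8], chooses new bounds by inspecting regions already computed. For $p=2$ the same bounds could be found by minimizing the other objective. We show that for $p=3$ the regions carry information that optimal values do not.

*Definition 3.* A *value method* is a deterministic method that successively chooses constraint problems with $|J|\le k$. For each one it learns only the optimal value and, if that value is attained, the objective vector of one optimal solution. When it stops, the regions of the chosen problems must form a cover.

*Theorem 5.* Let $s=\min\{2k,p-1\}$.

1. If $\mu>0$, there is a value method that solves $O(\Phi_s\log(2\delta/\mu))$ problems.
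2. If $p\ge2k+1$ and $\mu>0$, every value method solves $\Omega(\delta^{-(p-1)}\log(2\delta/\mu))$ problems in the worst case.
3. If $p\ge2k+1$ and $\mu=0$, no value method solves a number of problems bounded in terms of $p$ and $\delta$.

In particular, for $p=2k+1$ and $\mu>0$, the optimal order for value methods is $\delta^{-2k}\log(2\delta/\mu)$.

*Proof of part 1.* We keep step 1 of ACLM. In each active cube we use queries that discard a fixed fraction of the candidates whatever the answer, a device also used for fixed points in [4].

Fix an active $a$. Let $U$ initially consist of the points of the cube $a\le w\le a+\delta e_Q$ that lie in $a+\mu\mathbb Z^p$, so $|U|\le(2\delta/\mu)^q$. For a weakly efficient $x$ with $a\le f(x)<a+\sigma$, let $\hat x\in U$ be $f(x)$ rounded down to that lattice. Then $\hat x\in D$ and $f(x)\le\hat x+\mu e$. We delete points from $U$, keeping the property that $x$ is already covered whenever $\hat x\notin U$.

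While $U\neq\emptyset$, start with $U^-=U^+=U$ and treat the coordinates $i\in Q$ in turn. Compare the medians of coordinate $i$ on the two sets. In the set with the smaller median, keep the points at or below its median. In the other set, keep the points at or above its median. Ties between the medians are broken arbitrarily, and $w_i$ is set to the smaller median. Put $w_i=a_i$ for $i\notin Q$.

At the end, both sets have at least $2^{-q}|U|$ points, and $w_i$ weakly separates them in every coordinate $i\in Q$. At least $r$ coordinates have the same orientation. After exchanging the names of the sets if necessary, some $I\in\mathcal I$ satisfies

$$v^-_i\le w_i\le v^+_i\qquad(i\in I,\ v^-\in U^-,\ v^+\in U^+).$$

Solve $(Q\setminus I,\pi_I(w))$.

- If the value is nonnegative, then $\pi_I(w)\in D$. Every $x$ with $\hat x\in U^-$ satisfies $f(x)\le\pi_I(w)+\tau_{Q\setminus I}$ and is therefore covered. Delete $U^-$.
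- If the value is negative, then $\pi_I(w)\notin D$. No point of $U^+$ lies in $D$, so none has the form $\hat x$. Delete $U^+$.

Each problem multiplies $|U|$ by at most $1-2^{-q}$. So $U$ is empty after $O(\log(2\delta/\mu))$ problems, and Lemma 3 completes the proof.

*Proof of parts 2 and 3.* Let $m\ge1$ be an integer with $4^{-(m-1)}\delta>2\mu$. We show that $m|\Lambda|$ problems are necessary. This suffices: for $\mu=0$ any $m$ is allowed, for $0<\mu<\delta/2$ we take $m=\lceil\log_4(\delta/(2\mu))\rceil$, and for $\mu\ge\delta/2$ part 2 follows from Theorem 3.

We build a finite set $Z$ while the method runs. Initially it consists of the points $c+3\delta e_i$, for $c\in\Lambda$ and $i\in[p]$. Each $c\in\Lambda$ starts *open*, with the cube $C_c=c+[2\delta,3\delta]^p$.

For a subcube $[\alpha,\beta]$ of $C_c$, a set $K\subseteq[p]$ with $|K|=k$ and an index $i\notin K$, define the *guard* $z(K,i)$. It agrees with $c$ on $K$, has $i$-th entry $\beta_i$, and agrees with $\alpha$ elsewhere.

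Suppose that the method chooses $(J,b)$. Let $t_0$ be the optimal value for the current set $Z$, and put $u=b+t_0e_J$, allowing infinite entries. We say that $c$ is *hit* if $c<u$. No current point is strictly below $u$, so the points $c+3\delta e_i$ force $u\le c+3\delta e$ when $c$ is hit. By (4), at most one $c$ is hit.

If an open $c$ is hit, we shrink its cube, whose side is some $\rho>2\mu$. In each coordinate $i$ we keep the lowest quarter if $b_i$ lies above that quarter, and the highest quarter otherwise. The new cube $C_c=[\alpha,\beta]$ satisfies, for every $i$,

$$b_i>\beta_i\qquad\text{or}\qquad b_i+\mu<\alpha_i. \tag{5}$$

We add all its guards to $Z$. If this was the $m$-th shrinking of $C_c$, we also add its centre and declare $c$ closed. In every case we then answer according to the current $Z$, with an optimal value $t_1\le t_0$.

After fewer than $m|\Lambda|$ problems, some $c$ is still open. We finish by adding the centre $y^c$ of $C_c$ for every open $c$. Three claims complete the proof.

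*All the answers are correct for the final $Z$.* Suppose that a point $z$, added for some $c$ after $(J,b)$ was answered, is feasible for $(J,b)$ with value below $t_1$. Then $c\le z<u$. So $c$ was hit while open, and its cube was shrunk to some $[\alpha,\beta]$ satisfying (5).

The point $z$ is a guard or the centre of a subcube of $[\alpha,\beta]$. Hence there is $K$ with $|K|=k$ such that $z_l\ge c_l$ on $K$ and $z_l\ge\alpha_l$ outside $K$. For $l\notin J\cup K$ we have $\alpha_l\le z_l<b_l$, and so $b_l>\beta_l$ by (5). Since $|J\cup K|\le2k<p$, there is an index $i\notin J\cup K$. The guard $z(K,i)$ of $[\alpha,\beta]$ is then feasible for $(J,b)$, and is at most $z$ on $J$. It was present when $t_1$ was computed, which is a contradiction.

*Each $y^c$ with $c$ open is nondominated.* A point added for $c'\ne c$ exceeds $y^c$ in some coordinate, by (4). The point $c+3\delta e_i$ and every guard $z(K,i)$ of $c$ exceed $y^c$ in coordinate $i$.

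*No chosen region contains such a $y^c$.* Recall that $y^c\ge c+2\delta e$, and consider a chosen problem $(J,b)$. If $c$ was not hit, then $u_i\le c_i$ for some $i$, and $f_i\le c_i+\delta$ throughout the region.

If $c$ was hit, its cube was shrunk to some $[\alpha,\beta]$ containing $y^c$. If $b_i+\mu<\alpha_i$ for some $i\notin J$, the region excludes $y^c$. Otherwise $b_i>\beta_i$ for all $i\notin J$, by (5), so every guard of $[\alpha,\beta]$ with $K\supseteq J$ is feasible. This gives $t_1\le c_j-b_j$ for some $j\in J$, and $f_j\le c_j+\delta$ throughout the region. Again $y^c$ is excluded.

Thus fewer than $m|\Lambda|$ problems do not yield a cover. ∎

## 6. Conclusions and future research

We have determined the worst-case number of regions of δ-optimality needed to cover the efficient set, up to constants depending on the number of objectives. With one minimized objective and no feasibility tolerance, the approach of [8] extends to three objectives provided that the minimized objective alternates. It does not extend to general problems with four. With $k$ jointly minimized objectives that may alternate, finite covers without feasibility tolerance exist for all problems exactly when $p\le2k+1$.

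We have not carried out a computational study, and an interval implementation of ACLM is the natural next step. Two theoretical questions also remain. First, for $p\ne2k+1$, Theorems 3 and 5 leave a gap of at most a logarithmic factor for value methods. Second, Lemma 4 applies to any family of permitted sets $J$, and other families may behave quite differently. Suppose, for instance, that six objectives are split into two triples and each problem minimizes at most one objective from each triple. Then the proof of Theorem 3 accepts $W=\{(x,(M,M,M)-x):x\in X\}$ for any set $X\subseteq\{0,\dots,M\}^3$ in which, of any two elements, one is larger in at least two coordinates. These are the 2-comparable sets studied by Gowers and Long [10], and it would be interesting to know whether they determine the order in that case.
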